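# A Short Proof of a Resolvability Bound for Penalized Least Squares

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a short, self-contained proof of the Cheang–Barron risk bound for penalized least squares. The responses and each model are bounded, the union of the models has convex closure, and the penalty satisfies a summability condition involving $l_1$ covering numbers. Under a common bound $B$, the expected regret is at most twice the index of resolvability plus $22B^2/N$. When the bound varies with the model, it is at most three times the index. One term in the published condition must be corrected: for a common bound, the printed statement is true when $B\le 1/2$ and false for every $B>1/2$. We prove the corrected statement for all $B$ and show that the new coefficient is the smallest possible.

## I. Introduction

We study the model selection rule that Cheang and Barron [1] use to choose the size of a neural network. The data $(X_i,Y_i)_{i=1}^N$ are independent copies of $(X,Y)$, and $\mathcal F_M$, $M\in\mathcal M$, is a countable list of classes of functions. Let $\hat f_M$ be a least squares fit in $\mathcal F_M$. The estimator is $\hat f=\hat f_{\hat M}$, where $\hat M$ minimizes

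$$
\frac1N\sum_{i=1}^N\bigl(Y_i-\hat f_M(X_i)\bigr)^2+\operatorname{pen}_N(M).\tag{1}
$$

Its prediction error is compared with the smallest one available in $\mathcal F$, the $\mathcal L_2(P_X)$ closure of $\bigcup_M\mathcal F_M$. The class $\mathcal F$ is convex but need not contain the regression function.

Theorem 1 of [1], stated there without proof, extends work of Lee, Bartlett and Williamson [2]. The classical route to such bounds, presented in [3, Ch. 11–12], proves a tail inequality for relative deviations, with a separate uniform comparison of empirical and population second moments. It then sums over the models and integrates the tail. The offset method of Liang, Rakhlin and Sridharan [4] is shorter. It separates a multiplier process from a quadratic process and applies a contraction argument to each. Closest to the present proof is that of Vijaykumar [5], who symmetrizes inside an exponential moment, applies contraction, passes to a cover and uses Hoeffding's lemma.

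We take the quadratic offset and its exponential moment calculation from [4], [5], and the convexity inequality (7) from [2]. Splitting a shifted process into parts that are odd and even under exchange of two samples appears in [4] and in Zhivotovskiy and Hanneke [6]. Working directly on a double sample goes back to Vapnik and Chervonenkis. It is developed by Catoni [7], and is used for penalized least squares by Huang, Cheang and Barron [8].

Our simplification is to subtract the offset on the second sample only and never to separate the resulting expression. It is one explicit quadratic function of the fitted values, which can be covered and averaged as it stands. No contraction inequality, comparison of norms or tail integration is needed.

## II. Main Results

### A. Summary

Section B states the risk bound and Section C relates it to the statement in [1]. Sections D and E prove it from Jensen's inequality and the elementary bounds $\cosh t\le e^{t^2/2}$ and $t\le e^t$. These two sections cover part (i), and also part (ii) when its penalty has the fourth-power term of [1] with scales at least one. Section F removes those two provisos. Section G shows that the correction to [1] is necessary.

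### B. A Risk Bound

Let $f_0$ minimize $E(Y-f(X))^2$ over $\mathcal F$; it is called $f^*_{\mathcal F}$ in [1]. The regret and its empirical version are

$$
\begin{aligned}
r(f)&=E\bigl[(Y-f(X))^2-(Y-f_0(X))^2\bigr],\\
\hat r(f)&=\frac1N\sum_{i=1}^N\bigl[(Y_i-f(X_i))^2-(Y_i-f_0(X_i))^2\bigr].
\end{aligned}\tag{2}
$$

The index of resolvability is

$$
R_N=\inf_{M\in\mathcal M}\ \inf_{f\in\mathcal F_M}\{r(f)+\operatorname{pen}_N(M)\}.\tag{3}
$$

An $\epsilon$-cover of a subset of $\mathbb R^n$ is a set of vectors that approximates each of its points to within $\epsilon$ in the distance $d(u,v)=\frac1n\sum_j|u_j-v_j|$. Let $\mathcal N_n(\epsilon,M)$ be the supremum, over $x_1,\dots,x_n$, of the smallest size of an $\epsilon$-cover of $\{(f(x_1),\dots,f(x_n)):f\in\mathcal F_M\}$. As is implicit in [1], the minimizers defining the estimators are taken to exist and to be measurable.

**Theorem 1.** Let $\mathcal F$ be convex. Suppose $|Y|\le\beta$, $|f_0|\le\beta$, and $|f|\le B_M$ for $f\in\mathcal F_M$, where $B_M\ge\beta>0$. Suppose that numbers $\delta_M\ge0$ and the penalty satisfy

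$$
\sum_M 6\,\mathcal N_{2N}\!\left(\frac{\delta_M}{8},M\right)
\exp\left(-\frac{3N\bigl(\operatorname{pen}_N(M)-B_M\delta_M\bigr)}{5248B_M^2}\right)\le1.\tag{4}
$$

i. If $B_M=B$ for all $M$, then

$$
E\,r(\hat f)\le 2R_N+\frac{22B^2}{N}.\tag{5}
$$

ii. For arbitrary $B_M$,

$$
E\,r(\hat f)\le 3R_N.\tag{6}
$$

### C. Remark

In [1] the constants are $20992$ in place of $22$ and $7$ in place of $3$. The condition for part (ii) there subtracts a further $1312\bar B_M^4/N$ from the penalty and has $\bar B_M^2$ in the denominator. The scale $\bar B_M$ is not defined in [1]. We allow any $\bar B_M\ge B_M$, where our $B_M$ bounds $Y$, $f_0$ and the model. Both changes only make the condition more demanding than (4).

The remaining difference is that [1] subtracts $\delta_M/2$ where we subtract $B_M\delta_M$. If all $B_M\le1/2$, the printed conditions imply (4), so Theorem 1 proves both parts exactly as printed. For larger bounds the printed statement cannot be proved, because it is false (Theorem 2). An equivalent correction keeps $\delta_M/2$ and uses the covering radius $\delta_M/(16B_M)$.

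Given positive weights with $\sum_M w(M)\le1$, condition (4) holds for

$$
\operatorname{pen}_N(M)=\frac{5248B_M^2}{3N}\ln\frac{6\,\mathcal N_{2N}(\delta_M/8,M)}{w(M)}+B_M\delta_M .
$$

With $\delta_M=B_M/N$ the last term is $B_M^2/N$, which is of smaller order than the network penalties in [1].

### D. An Exponential Inequality

Convexity is used once. For $f\in\mathcal F$ put $h=f-f_0$ and $\xi=Y-f_0(X)$. For $0<t\le1$,

$$
0\le r(f_0+th)=t^2\|h\|_2^2-2tE[\xi h(X)].
$$

Dividing by $t$ and letting $t\downarrow0$ gives

$$
E[\xi h(X)]\le0,\qquad\text{and hence}\qquad r(f)\ge\|f-f_0\|_2^2.\tag{7}
$$

**Lemma 1.** Suppose $Y$, $f_0$ and all $f\in\mathcal F_M$ are bounded in absolute value by $B$, and $r(f)\ge\|f-f_0\|_2^2$ on $\mathcal F_M$. Put $s=128B^2/N$. For any $\delta\ge0$ and any estimator $\tilde f$ with values in $\mathcal F_M$,

$$
E\exp\left(\frac{r(\tilde f)-2\hat r(\tilde f)-2B\delta}{s}\right)\le\mathcal N_{2N}(\delta/8,M).\tag{8}
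$$

*Proof.* Adjoin $N$ further independent observations, indexed by $i'=N+i$. For $v\in[-B,B]^{2N}$ write

$$
h_j=v_j-f_0(X_j),\qquad g_j=(Y_j-v_j)^2-(Y_j-f_0(X_j))^2,
$$

$$
D(v)=\frac1N\sum_{i=1}^N\bigl(2g_{i'}-h_{i'}^2-2g_i\bigr).
$$

Let $\tilde v=(\tilde f(X_j))_{j\le 2N}$. Given the first $N$ observations, $D(\tilde v)$ has mean

$$
2r(\tilde f)-\|\tilde f-f_0\|_2^2-2\hat r(\tilde f)\ \ge\ r(\tilde f)-2\hat r(\tilde f).
$$

By Jensen's inequality it suffices to bound $E\exp\{(D(\tilde v)-2B\delta)/s\}$.

For $\sigma\in\{\pm1\}^N$, exchange the roles of $i$ and $i'$ whenever $\sigma_i=-1$. Let $D_\sigma$ be the resulting version of $D$. Let $\tilde v_\sigma$ list the values at $X_1,\dots,X_{2N}$ of the estimator computed from the exchanged sample. Each $D_\sigma(\tilde v_\sigma)$ has the same distribution as $D(\tilde v)$. We may therefore fix all $2N$ observations and bound the average over $\sigma$.

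Take a smallest $\delta/8$-cover $C$ of $\mathcal F_M$ on these $2N$ points, and truncate its coordinates to $[-B,B]$. It remains a cover and does not depend on $\sigma$. The $j$th partial derivative of $ND_\sigma$ is either $4(Y_j-v_j)$ or $2v_j+2f_0(X_j)-4Y_j$, and both are at most $8B$ in absolute value. Thus $|D_\sigma(v)-D_\sigma(u)|\le16B\,d(u,v)$, and so

$$
\exp\{(D_\sigma(\tilde v_\sigma)-2B\delta)/s\}\le\sum_{u\in C}\exp\{D_\sigma(u)/s\}.\tag{9}
$$

It remains to show that each term on the right has average at most one. At $v=u$, put

$$
\psi_j=2g_j-\tfrac12h_j^2=h_j\bigl(\tfrac32u_j+\tfrac52f_0(X_j)-4Y_j\bigr).
$$

Then $|\psi_j|\le8B|h_j|$ and

$$
D_\sigma(u)=\frac1N\sum_{i=1}^N\Bigl[\sigma_i(\psi_{i'}-\psi_i)-\tfrac12(h_i^2+h_{i'}^2)\Bigr].
$$

With $\lambda=1/(Ns)=1/(128B^2)$, the average of $\exp\{D_\sigma(u)/s\}$ is

$$
\prod_{i=1}^N\cosh\bigl(\lambda(\psi_{i'}-\psi_i)\bigr)\,e^{-\lambda(h_i^2+h_{i'}^2)/2}
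\le\prod_{j=1}^{2N}e^{\lambda^2\psi_j^2-\lambda h_j^2/2}\le1.
$$

The first inequality uses $\cosh(x-y)\le e^{(x-y)^2/2}\le e^{x^2+y^2}$. The second uses $\lambda\psi_j^2\le h_j^2/2$. ∎

### E. Proof of the Risk Bound

Abbreviate

$$
\mathcal N_M=\mathcal N_{2N}(\delta_M/8,M),\qquad s_M=\frac{128B_M^2}{N},\qquad p_M=\operatorname{pen}_N(M)-B_M\delta_M .
$$

The exponent in (4) is $-3p_M/(41s_M)$, and $\mathcal N_M\ge1$. Hence (4) implies

$$
p_M\ge24s_M,\qquad\sum_M\mathcal N_Me^{-p_M/s_M}\le\frac16.\tag{10}
$$

Fix a model $M^\circ$ and a function $f^\circ\in\mathcal F_{M^\circ}$. Put

$$
U=\hat r(f^\circ)+\operatorname{pen}_N(M^\circ),\qquad \rho=EU=r(f^\circ)+\operatorname{pen}_N(M^\circ).
$$

By the definition of the estimator, $\hat r(\hat f)+\operatorname{pen}_N(\hat M)\le U$. Let $V_M=r(\hat f_M)-2[\hat r(\hat f_M)+\operatorname{pen}_N(M)]$. Since $t\le se^{t/s}$,

$$
r(\hat f)\le2U+V_{\hat M}\le2U+\sum_Ms_Me^{V_M/s_M}.
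$$

Take expectations using Lemma 1, and then take the infimum over $M^\circ$ and $f^\circ$. This gives

$$
E\,r(\hat f)\le2R_N+\sum_Ms_M\mathcal N_Me^{-2p_M/s_M}.\tag{11}
$$

If $B_M=B$ for all $M$, then by (10) the sum is at most $128B^2/(6N)\le22B^2/N$. This proves part (i). ∎

Inequality (11) also gives (6) at once when the condition includes the fourth-power term of [1] and all $\bar B_M\ge1$. That term multiplies the $M$th summand of the condition by $e^{3\bar B_M^2/4}\ge B_M^2$. The sum in (11) is then at most $22/N$, while $R_N\ge1312/N$.

### F. Models with Arbitrary Bounds

To prove part (ii) under (4) alone, we apply Lemma 1 with the residual magnified in the larger models. Keep $U$ and $\rho$ as above and set

$$
a_M=\max\bigl\{1,\sqrt{s_M/\rho}\bigr\}.
$$

By (10), $\rho\ge24s_{M^\circ}\ge512\beta^2/N$. So either $a_M=1$ or $a_M\le B_M/(2\beta)$. In both cases the response $Y'=f_0(X)+a_M\xi$ satisfies $|Y'|\le(2a_M-1)\beta\le B_M$.

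Let $r'$ and $\hat r'$ be the quantities (2) for this response, with the same $f_0$. They are averages of $h^2-2a_M\xi h$. By (7) and $a_M\ge1$,

$$
r'(f)\ge r(f)\ge\|f-f_0\|_2^2,\qquad \hat r'(f)\le a_M\hat r(f).
$$

The original sample can be recovered from the new one, so Lemma 1 applies to $\hat f_M$ with response $Y'$. Put

$$
W_M=r(\hat f_M)-2a_M[\hat r(\hat f_M)+\operatorname{pen}_N(M)]+a_Mp_M .
$$

Then $W_M\le r'(\hat f_M)-2\hat r'(\hat f_M)-2B_M\delta_M-a_Mp_M$, and the lemma gives $Ee^{W_M/s_M}\le\mathcal N_Me^{-a_Mp_M/s_M}$. Also $s_M\le\rho a_M^2\le\rho e^{2(a_M-1)}\le\rho e^{(a_M-1)p_M/s_M}$. Therefore, by (10),

$$
E\sum_Ms_Me^{W_M/s_M}\le\rho\sum_M\mathcal N_Me^{-p_M/s_M}\le\frac\rho6.\tag{12}
$$

For every $M$ we have $2a_MU\le U^2/\rho+a_M^2\rho$ and $a_M^2\rho=\max\{\rho,s_M\}\le\rho+a_Mp_M$. Hence

$$
r(\hat f)\le W_{\hat M}+2a_{\hat M}U-a_{\hat M}p_{\hat M}
\le\sum_Ms_Me^{W_M/s_M}+\frac{U^2}{\rho}+\rho.\tag{13}
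$$

Each summand of $\hat r(f^\circ)$ is at most $4B_{M^\circ}|f^\circ(X_i)-f_0(X_i)|$ in absolute value. By (7), $\operatorname{Var}U\le s_{M^\circ}r(f^\circ)/8\le\rho^2/192$. Taking expectations in (13) now gives

$$
E\,r(\hat f)\le\Bigl(\frac16+\frac{193}{192}+1\Bigr)\rho\le3\rho.
$$

The infimum over $M^\circ$ and $f^\circ$ proves part (ii). ∎

### G. Necessity of the Correction

**Theorem 2.** Let $0\le\kappa<B$, and replace $B_M\delta_M$ by $\kappa\delta_M$ in (4). There is a $c>0$ such that, for every large $N$, some problem with $\beta=B_M=B$ satisfies the modified hypotheses, has $R_N=O(1/N)$, and has $r(\hat f)\ge c$ on every sample. The union of its models is convex. The same holds if the condition includes the fourth-power term, with any fixed $\bar B_M$.

Taking $\kappa=1/2$ shows that both parts of the statement printed in [1] fail for every common bound $B>1/2$.

*Proof.* Put $\epsilon=B-\kappa$, and choose $b\in(-B,B)$ with $(B+b)^2>4B^2-4\epsilon^2$. Let $X$ be uniform on $N^2$ points and let $Y=-B$. There are three models:

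- $\mathcal F_1$ consists of the constant $b$.
- $\mathcal F_2$ consists of the functions equal to $B-2\epsilon$ at no more than $N$ points and equal to $B$ elsewhere.
- $\mathcal F_3$ consists of all $f$ with $|f|\le B$ and $Ef(X)\ge b$.

For large $N$ their union is the closed convex set $\mathcal F_3$, and $f_0=b$ by Jensen's inequality.

Take $\delta_1=1/N$, $\delta_2=8\epsilon$ and $\delta_3=8B$. All three covering numbers equal one, with the constants $b$, $B-\epsilon$ and $0$ as centers. Set $\operatorname{pen}_N(M)=\kappa\delta_M+K/N$ for $M=1,2$, and $\operatorname{pen}_N(3)=\kappa\delta_3+4B^2+K/N$. A sufficiently large $K$, independent of $N$, makes the modified condition hold, with or without the fourth-power term.

The criterion (1) equals $(B+b)^2+O(1/N)$ in the first model and exceeds $4B^2$ in the third. In the second model the fit equals $B-2\epsilon$ at every sample point, so the criterion is

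$$
4(B-\epsilon)^2+8\kappa\epsilon+\frac KN=4B^2-4\epsilon^2+\frac KN .
$$

Thus $\hat M=2$ for large $N$, and

$$
r(\hat f)\ge4B^2(1-1/N)-(B+b)^2 .
$$

The right side tends to a positive limit, while $R_N\le\operatorname{pen}_N(1)=O(1/N)$. ∎

## III. Conclusions

For bounded responses and bounded models whose union has convex closure, both resolvability bounds follow from one exponential inequality on a double sample. The argument improves the constants of [1] and dispenses with its fourth-power term. It also determines the cost of discretization: a cover of radius $\delta/8$ requires the penalty term $B\delta$, and no smaller multiple of $\delta$ suffices in general.

## References

[1] G. H. L. Cheang and A. R. Barron, "Estimation with two hidden layer neural nets," *Proc. Int. Joint Conf. on Neural Networks*, 1999.

[2] W. S. Lee, P. L. Bartlett and R. C. Williamson, "Efficient agnostic learning of neural networks with bounded fan-in," *IEEE Trans. Inform. Theory*, vol. 42, pp. 2118–2132, 1996.

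[3] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.

[4] T. Liang, A. Rakhlin and K. Sridharan, "Learning with square loss: localization through offset Rademacher complexity," *Proc. Conf. on Learning Theory*, 2015. arXiv:1502.06134.

[5] S. Vijaykumar, "Localization, convexity, and star aggregation," *Advances in Neural Information Processing Systems*, 2021. arXiv:2105.08866.

[6] N. Zhivotovskiy and S. Hanneke, "Localization of VC classes: beyond local Rademacher complexities," arXiv:1606.00922, 2016.

[7] O. Catoni, *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*, Institute of Mathematical Statistics, 2007. arXiv:0712.0248.

[8] C. Huang, G. H. L. Cheang and A. R. Barron, "Risk of penalized least squares, greedy selection and $\ell_1$-penalization for flexible function libraries," manuscript, 2008.
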